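\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{paralist}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Loss of Permanent Set in Unforced Duhem-Type Hysteretic Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An oscillator with Duhem-type hysteretic elements, such as Bouc-Wen or Dahl elements, has a continuum of equilibrium points. The point at which a free vibration ends is interpreted as the permanent set. This article determines that point for rate-independent, dissipative, saturating elements attached to a linear structure with positive definite stiffness and any finite number of degrees of freedom, under the generic condition that every natural mode deforms every element. Without viscous damping, every nonconstant motion that starts within the saturation limits converges to the one equilibrium point at which all elements are free of force. Thus, no permanent set remains, and every other equilibrium point within these limits is unstable. The conclusion persists under damping that satisfies an Osgood-type condition, which admits quadratic drag, and this condition is sharp. For elements with a common power law, the decay is algebraic, and the permanent set left by linear damping of size $\varepsilon$ is bounded by a power of $\varepsilon$. For the 1-DOF Bouc-Wen oscillator with a small post-yield stiffness, the exact exponent is obtained for motions that start near a prestressed equilibrium point. The proofs rest on a local instability theorem that does not require the elements to be dissipative.
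\end{abstract}

\section{Introduction}\label{sec:intro}

The Duhem models describe hysteresis by a differential equation in which the slope of the output depends on the direction of the input \cite{visintin, survey}. The Dahl model \cite{dahl} and the Bouc-Wen model \cite{bouc, wen} are standard mechanical examples. A structure that contains such elements has a continuum of equilibrium points, because the elements can hold forces that are balanced by its elastic part. The equilibrium point at which a free vibration ends represents the permanent set, or residual deformation, of the structure.

The subject of this article is the following oscillator with $N$ degrees of freedom and $m$ rate-independent Duhem elements:\footnote{The notation is collected in Appendix \ref{sec:app}.}
\begin{equation}\label{eq:main}
\begin{cases}
\dot{x} = v\\
\dot{z}_i = k_i^{+}(q_i, z_i) \max(u_i, 0) + k_i^{-}(q_i, z_i) \min(u_i, 0) \qquad (1 \leq i \leq m)\\
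M \dot{v} = -\nabla U(x) - \sum_{i} z_i b_i - c(x, z, v)
\end{cases}
\end{equation}
The state is $X = (x, z, v) \in \R^N \times \R^m \times \R^N$. The element $i$ has the direction $b_i \in \R^N \setminus \{0\}$, the deformation $q_i \triangleq b_i \cdot x$, the deformation rate $u_i \triangleq b_i \cdot v$, and the force $z_i$. The matrix $M$ is symmetric and positive definite. The Hessian $\nabla^2 U$, the slopes $k_i^{\pm}$, and the damping $c$ are locally Lipschitz continuous, and $c(x, z, 0) = 0$. The damping will be said to be of \emph{Osgood type} if $|c(x, z, v)| \leq \mu(|v|) |v|$ for a continuous nondecreasing function $\mu : \R_{\geq 0} \longrightarrow \R_{\geq 0}$ such that
\begin{equation}\label{eq:osgood}
\int_0^1 \frac{ds}{s + \mu(s)} = +\infty
\end{equation}
Zero damping and quadratic drag are of Osgood type. Nonzero linear damping is not.

For one degree of freedom, Ikhouane, Ma\~nosa, and Rodellar \cite{imr} proved that the solutions of a Bouc-Wen oscillator of class I or II converge if the viscous damping is sufficiently large. Milehins and Marghitu \cite{mm} proved convergence for a broad class of 1-DOF Duhem-type oscillators, with or without damping. They proposed the stability of individual equilibrium points, the rate of convergence, and $N$-DOF systems as topics for further study. Convergence to invariant sets was obtained from dissipativity in Refs. \cite{joa, oj}, and the decay of the unloaded Dahl oscillator was studied in Refs. \cite{dahl, ruderman}. These results do not determine which point of the continuum is reached.

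This article shows that, without damping, the answer generically does not depend on the initial condition. The results are as follows.
\begin{compactenum}
\item Consider an equilibrium point with positive tangent stiffness at which every mode deforms some element whose two slopes differ. Under damping of Osgood type, the point has a neighborhood that every nonconstant solution must leave (Theorem \ref{thm:escape}). Equation \eqref{eq:osgood} is the exact threshold for mass-proportional damping (Theorem \ref{thm:stable}).
\item Suppose that the elements are dissipative and saturating, $U$ is a positive definite quadratic form, and every mode deforms every element. Under dissipative damping of Osgood type, every nonconstant solution that starts within the saturation limits converges to the origin (Theorem \ref{thm:main}). If there is no elastic part and no damping, a statically determinate structure with all elements loaded below yield creeps without bound after any disturbance within these limits (Theorem \ref{thm:creep}).
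\item For the structures of Theorem \ref{thm:main} with power-law elements, the undamped decay is algebraic, and linear damping of size $\varepsilon$ leaves a permanent set $O(\varepsilon^{\kappa})$ with $\kappa > 0$ (Theorem \ref{thm:rate}). Theorem \ref{thm:bw} gives the exact exponent near the prestressed equilibrium points of the 1-DOF Bouc-Wen oscillator with exponent $n$ and stiffness ratio $\alpha < n/(n + 3)$.
\end{compactenum}

The physical mechanism is known. Small cycles superimposed on a nonzero force produce drift and force relaxation in these models, in violation of Drucker's postulate \cite{sandler, thyagarajan, wong, dupont}. Sandler \cite{sandler} argued from simple dynamic examples that this makes endochronic models unstable, and the idea behind Theorem \ref{thm:creep} should be attributed to him. In a free vibration, however, the cycles are not prescribed. They decay, and they could die out before the relaxation is complete. The main task is to show that they do not, even when other elements drain energy from the same modes. The tool is a second-order energy. Energies of this kind were used by Krej\v{c}\'{\i} \cite{krejci88, krejci96} for hysteresis operators with convex loops. Here, the energy bounds the vibration from below, and no convexity is needed.

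The material is arranged in the following order:
\begin{compactitem}
\item Section \ref{sec:energy} introduces the second-order energy and an observability estimate.
\item Section \ref{sec:local} treats the stability of individual equilibrium points.
\item Section \ref{sec:global} identifies the limits of the solutions.
\item Section \ref{sec:rate} estimates the rate of convergence and the effect of a small viscosity.
\item Section \ref{sec:bw} derives exact laws for the Bouc-Wen and Dahl oscillators.
\item Section \ref{sec:conclusions} contains conclusions and open problems.
\item Appendix \ref{sec:app} contains the notation and three elementary lemmas.
\end{compactitem}

\section{Second-Order Energy and Observability}\label{sec:energy}

Define
\begin{equation}
F(x, z) \triangleq \nabla U(x) + \sum_i z_i b_i
\end{equation}
The equilibrium points of Eq. \eqref{eq:main} are the points with $F = 0$ and $v = 0$. The state function is locally Lipschitz continuous, so a nonconstant solution never passes through an equilibrium point.

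Write $k_i \triangleq k_i^{+}$ if $u_i > 0$ and $k_i \triangleq k_i^{-}$ otherwise. Define $\bar{k}_i \triangleq (k_i^{+} + k_i^{-})/2$ and $\hat{k}_i \triangleq (k_i^{+} - k_i^{-})/2$. Then,
\begin{equation}\label{eq:z}
\dot{z}_i = k_i u_i = \bar{k}_i u_i + \hat{k}_i |u_i|
\end{equation}
Define
\begin{equation}
\Phi(x, z, v) \triangleq \frac{1}{2} v \cdot \nabla^2 U(x) v + \frac{1}{2} \sum_i k_i u_i^2
\end{equation}
Since $k_i u_i^2 = k_i^{+} \max(u_i, 0)^2 + k_i^{-} \min(u_i, 0)^2$, the function $\Phi$ is locally Lipschitz continuous, $\nabla_v \Phi$ is continuous and positively homogeneous of degree one in $v$, and $v \cdot \nabla_v \Phi = 2 \Phi$. Along every solution,
\begin{equation}\label{eq:ham}
M \dot{v} = -F - c \qquad\qquad \dot{F} = \nabla_v \Phi(x, z, v)
\end{equation}
If $c = 0$ and the arguments $x, z$ of $\Phi$ are frozen, this is a Hamiltonian system with the position $v$ and the momentum $-F$. Its Hamiltonian is the second-order energy
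\begin{equation}
E \triangleq \frac{1}{2} F \cdot M^{-1} F + \Phi
\end{equation}

\begin{lemma}\label{lem:energy}
Along every solution, for almost every $t$,
\begin{equation}\label{eq:dE}
\frac{d\Phi}{dt} = \nabla_v \Phi \cdot \dot{v} + R \qquad\qquad \dot{E} = -\nabla_v \Phi \cdot M^{-1} c + R
\end{equation}
with $|R| \lesssim L |v|^3$. Here, $L$ is any common Lipschitz constant of $\nabla^2 U$ and the slopes near $(x(t), z(t))$, and the implied constant is uniform on compact sets of states.
\end{lemma}
\begin{proof}
The function $\Phi \circ X$ is locally Lipschitz continuous. Fix a time $t$ at which it is differentiable. Split its increment over $[t, t + h]$ by changing first $v$ and then $(x, z)$. The first part is $h \nabla_v \Phi \cdot \dot{v} + o(h)$. The modulus of the second part is at most a constant multiple of $L |v(t + h)|^2$ times the norm of the increment of $(x, z)$. Since $|\dot{x}| + |\dot{z}| \lesssim |v|$, the first identity follows. By Eq. \eqref{eq:ham},
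\[
\dot{E} = F \cdot M^{-1} \nabla_v \Phi - \nabla_v \Phi \cdot M^{-1} (F + c) + R
\]
which is the second identity.
\end{proof}

\begin{definition}
Suppose that $X^{*} = (x^{*}, z^{*}, 0)$ is an equilibrium point, and let an asterisk denote evaluation at $X^{*}$. The point has \emph{positive tangent stiffness} if $\Phi(x^{*}, z^{*}, v) > 0$ for all $v \neq 0$. Define
\begin{equation}
S(X^{*}) \triangleq \{ i : \hat{k}_i^{*} \neq 0 \} \qquad\qquad K^{*} \triangleq \nabla^2 U(x^{*}) + \sum_i \bar{k}_i^{*} b_i b_i^{\top}
\end{equation}
A \emph{mode} of a symmetric matrix $A$ is an eigenvector of $M^{-1} A$. A set $S \subseteq \{1, \ldots, m\}$ \emph{detects the modes} of $A$ if, for every mode $\varphi$ of $A$, there exists $i \in S$ such that $b_i \cdot \varphi \neq 0$.
\end{definition}

Positive tangent stiffness is Hill's second-order work condition \cite{hill}. It implies that $K^{*}$ is positive definite, since $v \cdot K^{*} v = \Phi(x^{*}, z^{*}, v) + \Phi(x^{*}, z^{*}, -v)$. The set $S(X^{*})$ consists of the elements that lie off their anhysteresis curves. A set $S$ detects the modes of every symmetric matrix if the vectors $b_i$ with $i \in S$ span $\R^N$. For $N = 1$, it suffices that $S \neq \emptyset$.

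Suppose that $X^{*}$ has positive tangent stiffness. By continuity and homogeneity, obtain a closed ball $\mathcal{B}$ centered at $X^{*}$ on which $\Phi \asymp |v|^2$. Define the amplitude $\rho \triangleq \sqrt{E}$ on $\mathcal{B}$. It vanishes exactly at the equilibrium points. Since $|c| \lesssim |v|$ on $\mathcal{B}$, Eqs. \eqref{eq:ham} and \eqref{eq:dE} give
\begin{equation}\label{eq:basic}
\rho \asymp |F| + |v| \qquad |\dot{X}| \lesssim \rho \qquad |\dot{F}| \lesssim |v| \qquad |\dot{\rho}| \lesssim \rho
\end{equation}
for solutions in $\mathcal{B}$. In particular, $\rho(s) \asymp \rho(t)$ for $s \in [t, t + 1]$ while the solution remains in $\mathcal{B}$. The constants can be chosen uniformly over all damping terms that satisfy $|c| \leq |v|$ along the solution.

\begin{lemma}\label{lem:obs}
Suppose that $X^{*}$ has positive tangent stiffness and that $S \supseteq S(X^{*})$ detects the modes of $K^{*}$. Then, there exist a closed ball $\mathcal{N} \subseteq \mathcal{B}$ centered at $X^{*}$ and $\eta \in (0, 1]$, both independent of $c$, such that
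\begin{equation}\label{eq:obs}
\sum_{i \in S} \int_t^{t + 1} |u_i(s)| \, ds \geq \eta \rho(t)
\end{equation}
for every solution that lies in $\mathcal{N}$ and satisfies $|c| \leq \eta |v|$ on $[t, t + 1]$.
\end{lemma}
\begin{proof}
Suppose otherwise. Obtain solutions $X^j$ on $[0, 1]$, with damping terms $|c^j| \leq |v^j|/j$, such that $X^j \rightarrow X^{*}$ uniformly and
\[
\sum_{i \in S} \int_0^1 |u_i^j| \, ds < \rho^j(0)/j
\]
By Eq. \eqref{eq:basic}, the functions $(v^j, F^j)/\rho^j(0)$ are uniformly bounded and uniformly Lipschitz continuous, and their values at $0$ are bounded away from zero. Obtain a subsequence that converges uniformly to $(w, G)$ with $(w(0), G(0)) \neq 0$. Passing to the limit in the integral form of Eq. \eqref{eq:ham},
\[
M \dot{w} = -G \qquad \dot{G} = \nabla_v \Phi(x^{*}, z^{*}, w) \qquad b_i \cdot w = 0 \quad (i \in S)
\]
The elements in $S$ contribute nothing to $\dot{G}$ or to $K^{*} w$. Every other element has equal slopes at $X^{*}$. Thus, $\dot{G} = K^{*} w$ and $M \ddot{w} + K^{*} w = 0$. Lemma \ref{lem:linear} gives $w = 0$. Then, $G = 0$, which is a contradiction.
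\end{proof}

\section{Instability and Stability}\label{sec:local}

This section makes no assumption on the signs of the slopes or on the orientation of the hysteresis loops.

\begin{theorem}\label{thm:escape}
Suppose that $X^{*}$ is an equilibrium point with positive tangent stiffness, $S(X^{*})$ detects the modes of $K^{*}$, and $c$ is of Osgood type. Then, there exists a closed ball $\mathcal{N}$ centered at $X^{*}$ such that every solution that remains in $\mathcal{N}$ for all $t \geq 0$ is constant. In particular, $X^{*}$ is Lyapunov unstable, and no nonconstant solution converges to $X^{*}$ as $t \rightarrow +\infty$.

If, in addition, $\mu(s) \lesssim s$, then a nonconstant solution that starts in the concentric ball of half the radius leaves $\mathcal{N}$ at a time $T \asymp 1/\rho(0)$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:obs} with $S \triangleq S(X^{*})$. Equation \eqref{eq:osgood} forces $\mu(0) = 0$, so $\mathcal{N}$ can be reduced until $|c| \leq \eta |v|$ on $\mathcal{N}$. For $i \in S$, define
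\[
y_i \triangleq \sgn(\hat{k}_i^{*}) (z_i - \bar{k}_i^{*} q_i)
\]
By Eq. \eqref{eq:z} and the continuity of the slopes, after a further reduction of $\mathcal{N}$,
\begin{equation}\label{eq:ratchet}
\dot{y}_i = \sgn(\hat{k}_i^{*}) \left( (\bar{k}_i - \bar{k}_i^{*}) u_i + \hat{k}_i |u_i| \right) \geq \frac{1}{2} |\hat{k}_i^{*}| |u_i|
\end{equation}

Fix a nonconstant solution with $X([0, T]) \subseteq \mathcal{N}$. The implied constants below depend neither on the solution nor on $T$. The functions $y_i$ and $\rho$ are bounded on $\mathcal{N}$. Therefore, Eqs. \eqref{eq:basic}, \eqref{eq:obs}, and \eqref{eq:ratchet} give
\begin{equation}\label{eq:length}
\int_0^T \rho \, dt \lesssim 1 + \sum_{j = 0}^{\lfloor T \rfloor - 1} \rho(j) \lesssim 1 + \sum_{i \in S} \int_0^T |u_i| \, dt \lesssim 1
\end{equation}
Obtain $A \geq 1$ such that $|v| \leq A \rho$ on $\mathcal{N}$. By Lemma \ref{lem:energy},
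\begin{equation}\label{eq:slow}
|\dot{\rho}| \lesssim \rho \left( \rho + \mu(A \rho) \right)
\end{equation}
Define $\Gamma(r) \triangleq \int_r^1 (s + \mu(s))^{-1} ds$ for $r > 0$. By Eq. \eqref{eq:slow}, $|d\Gamma(A \rho)/dt| \lesssim \rho$. Thus, by Eq. \eqref{eq:length},
\[
|\Gamma(A \rho(t)) - \Gamma(A \rho(0))| \lesssim 1 \qquad (0 \leq t \leq T)
\]
Since $\Gamma(r) \rightarrow +\infty$ as $r \rightarrow 0$, the amplitude is bounded from below on $[0, T]$ by a positive number that depends on $\rho(0)$ but not on $T$. Equation \eqref{eq:length} then bounds $T$. Hence, the solution leaves $\mathcal{N}$. Instability follows because every neighborhood of $X^{*}$ contains points with $v \neq 0$. A solution that converges to $X^{*}$ eventually remains in $\mathcal{N}$, so it is constant.

Suppose that $\mu(s) \lesssim s$. Then, Eqs. \eqref{eq:length} and \eqref{eq:slow} give $\rho \asymp \rho(0)$ up to the exit time $T$. Equation \eqref{eq:length} yields $T \rho(0) \lesssim 1$. The solution travels at least half of the radius of $\mathcal{N}$ at a speed $|\dot{X}| \lesssim \rho(0)$, so $T \rho(0) \gtrsim 1$.
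\end{proof}

The converse is proved by estimating the length of the trajectory, in the spirit of Ref. \cite{bb}.

\begin{theorem}\label{thm:stable}
Suppose that $X^{*}$ is an equilibrium point with positive tangent stiffness and that one of the following holds:
\begin{compactenum}[(a)]
\item $c = \mu(|v|) M v$, where $\mu \geq 0$ is continuous and nondecreasing and the integral in Eq. \eqref{eq:osgood} is finite;
\item $c = D v$, where $D$ is symmetric and positive definite.
\end{compactenum}
Then, $X^{*}$ is Lyapunov stable, and every solution that starts sufficiently close to $X^{*}$ converges to an equilibrium point.
\end{theorem}
\begin{proof}
Fix a nonconstant solution that lies on $[0, T]$ in a small closed ball $\mathcal{N} \subseteq \mathcal{B}$ centered at $X^{*}$.

Suppose that (a) holds. The integral of $(s + \mu(s))^{-1}$ over $[r/2, r]$ is at least $r/(2r + 2\mu(r))$ and tends to zero with $r$. Thus, $\mu(r)/r \rightarrow +\infty$ as $r \rightarrow 0$, and $1/\mu$ is integrable near $0$. If $\mathcal{N}$ is sufficiently small, Lemma \ref{lem:energy} gives
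\begin{equation}\label{eq:decay}
-\dot{E} = 2 \mu(|v|) \Phi - R \gtrsim \mu(|v|) |v|^2
\end{equation}
Hence, $\rho$ is nonincreasing. Fix an integer $j \in [0, T - 1]$ and write $\rho_j \triangleq \rho(j)$. Integrating $M \dot{v} = -F - c$ over $[j, j + 1]$ and using $|\dot{F}| + |c| \lesssim |v|$ shows that $|F(j)| \lesssim \max_{[j, j + 1]} |v|$. Therefore, $\max_{[j, j + 1]} |v| \gtrsim \rho_j$. By Eq. \eqref{eq:basic} and Lemma \ref{lem:bump}, there exists a constant $\delta > 0$ such that $|v| \geq \delta \rho_j$ on a subinterval of $[j, j + 1]$ of length $\delta$. Equation \eqref{eq:decay} now gives $\rho_j - \rho_{j + 1} \gtrsim \rho_j \mu(\delta \rho_j)$. Since $\mu$ is nondecreasing,
\[
\int_0^T \rho \, dt \lesssim \rho_0 + \sum_j \frac{\rho_j - \rho_{j + 1}}{\mu(\delta \rho_j)} \leq \rho_0 + \int_0^{\rho_0} \frac{ds}{\mu(\delta s)}
\]

Suppose that (b) holds. The acceleration $w \triangleq \dot{v}$ satisfies $M \dot{w} = -\nabla_v \Phi - D w$ and $|w| + |v| \asymp \rho$. Define $\tilde{E} \triangleq \frac{1}{2} w \cdot M w + \Phi + \delta v \cdot M w$. By Lemma \ref{lem:energy},
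\[
\frac{d\tilde{E}}{dt} = -w \cdot D w + \delta (w \cdot M w - 2 \Phi - v \cdot D w) + R
\]
Choose first $\delta > 0$ and then $\mathcal{N}$ sufficiently small. Then, $\tilde{E} \asymp \rho^2$ and $-d\tilde{E}/dt \gtrsim \rho^2$. Thus, $\rho$ decays exponentially, and $\int_0^T \rho \, dt \lesssim \rho(0)$.

In both cases, since $|\dot{X}| \lesssim \rho$, the length of the trajectory has a bound that does not depend on $T$ and tends to zero as $X(0) \rightarrow X^{*}$. Therefore, $X^{*}$ is stable, and the nearby solutions have finite length. Each of them converges, and its limit is an equilibrium point.
\end{proof}

\begin{remark}
Suppose that $c = \mu(|v|) M v$, $X^{*}$ has positive tangent stiffness, and $S(X^{*})$ detects the modes of $K^{*}$. By the two theorems, $X^{*}$ is unstable if and only if Eq. \eqref{eq:osgood} holds. For damping proportional to $|v|^{\ell - 1} M v$ with $\ell \geq 1$ and a positive coefficient, this means $\ell \geq 2$.
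\end{remark}

\section{Loss of Permanent Set}\label{sec:global}

The following assumption describes dissipative saturating elements.

\begin{compactitem}
\item[(A)] The slopes $k_i^{\pm}$ depend only on $z_i$, and $k_i^0 \triangleq k_i^{+}(0) = k_i^{-}(0) > 0$. There exist compact intervals $I_i = [z_i^{-}, z_i^{+}]$ with $z_i^{-} < 0 < z_i^{+}$ such that $k_i^{+}(z_i^{+}) = k_i^{-}(z_i^{-}) = 0$, both slopes are nonnegative on $I_i$, and $s (k_i^{-}(s) - k_i^{+}(s)) > 0$ for all $s \in I_i \setminus \{0\}$.
\end{compactitem}

A state is \emph{admissible} if $z_i \in I_i$ for all $i$, and a solution is admissible if its initial state is admissible. The damping is \emph{dissipative} if $v \cdot c > 0$ whenever $c \neq 0$. This includes $c = 0$. Under (A), $\bar{k}_i > 0$ on $I_i$. Define
\begin{equation}
\mathcal{V} \triangleq \frac{1}{2} v \cdot M v + U(x) + \sum_i \int_0^{z_i} \frac{s \, ds}{\bar{k}_i(s)} \qquad\qquad d_i(s) \triangleq -\frac{s \hat{k}_i(s)}{\bar{k}_i(s)}
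\end{equation}
Note that $d_i$ is continuous on $I_i$ and positive on $I_i \setminus \{0\}$.

\begin{lemma}\label{lem:V}
Suppose that (A) holds and $c$ is dissipative. Then, the set of admissible states is positively invariant, and on this set
\begin{equation}\label{eq:dV}
\dot{\mathcal{V}} = -v \cdot c - \sum_i d_i(z_i) |u_i| \leq 0
\end{equation}
If $\mathcal{V}$ is bounded from below along an admissible solution on $\R_{\geq 0}$, then each $z_i$ has a limit, and $u_i$ is integrable whenever this limit is nonzero.
\end{lemma}
\begin{proof}
Since $k_i^{+}(z_i^{+}) = 0 \leq k_i^{-}(z_i^{+})$, the inequality $\dot{z}_i \leq L |u_i| (z_i - z_i^{+})$ holds for $z_i$ slightly above $z_i^{+}$, where $L$ is a Lipschitz constant of the slopes. By Gr\"onwall's inequality, $z_i$ cannot cross $z_i^{+}$ from below. The other endpoint is treated in the same way. Equation \eqref{eq:dV} follows from Eqs. \eqref{eq:main} and \eqref{eq:z}.

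If $\mathcal{V}$ is bounded from below, then $d_i(z_i) |u_i|$ is integrable. The function $\Theta_i(s) \triangleq \int_0^s d_i$ is strictly increasing on $I_i$, and $|d\Theta_i(z_i)/dt| \lesssim d_i(z_i) |u_i|$. Thus, $\Theta_i(z_i)$ converges, and so does $z_i$. If the limit is nonzero, then $d_i(z_i)$ is eventually bounded away from zero, and $u_i$ is integrable.
\end{proof}

The next assumption concerns the elastic part of the structure.

\begin{compactitem}
\item[(B)] $U(x) = \frac{1}{2} x \cdot K x$, where $K$ is symmetric and positive definite. Every mode $\varphi$ of the initial stiffness matrix $K_0 \triangleq K + \sum_i k_i^0 b_i b_i^{\top}$ satisfies $b_i \cdot \varphi \neq 0$ for every $i$.
\end{compactitem}

A constant load can be absorbed into a translation of $x$. The condition on the modes is automatic for $N = 1$. In general, for fixed $M$, $b_i$, and $k_i^0$, it fails only for $K$ in a proper algebraic subset. Indeed, by the Hautus test, it states that the observability determinant of each pair $(M^{-1} K_0, b_i^{\top})$ is nonzero. These determinants are polynomials in $K$. They do not vanish identically, because a symmetric $K_0$ can be prescribed to have simple eigenvalues and any $M$-orthonormal basis of modes.

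Under (A) and (B), there is exactly one equilibrium point for each $z \in \prod_i I_i$. Each of these points has positive tangent stiffness, and $\mathcal{V} \asymp |X|^2$ on the set of admissible states.

\begin{lemma}\label{lem:conv}
Suppose that (A) and (B) hold and $c$ is dissipative. Then, every admissible solution exists on $\R_{\geq 0}$ and converges to an equilibrium point.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:V}, the solution is bounded, hence global, and $z$ converges to some $z^{*}$. Consider any solution in its positive limit set. Along that solution, $z = z^{*}$ and $\mathcal{V}$ is constant. Equation \eqref{eq:dV} gives $c = 0$, and it gives $u_i = 0$ if $z_i^{*} \neq 0$. If $z_i^{*} = 0$, then $0 = \dot{z}_i = k_i^0 u_i$. Thus, all $u_i$ vanish, and $M \ddot{v} = -K v = -K_0 v$. By Lemma \ref{lem:linear}, $v = 0$. Therefore, the positive limit set consists of the equilibrium point with $z = z^{*}$.
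\end{proof}

\begin{theorem}\label{thm:main}
Suppose that (A) and (B) hold and that $c$ is dissipative and of Osgood type. Then, every nonconstant admissible solution satisfies
\[
\lim_{t \rightarrow +\infty} (x(t), z(t), v(t)) = 0
\]
The origin is Lyapunov stable, and every other admissible equilibrium point is unstable.
\end{theorem}
\begin{proof}
Fix an admissible equilibrium point $X^{*} \neq 0$. By (A), $S \triangleq S(X^{*}) = \{ i : z_i^{*} \neq 0 \}$, and this set is nonempty. Note that
\[
K^{*} = K_0 + \sum_{i \in S} (\bar{k}_i^{*} - k_i^0) b_i b_i^{\top}
\]
Thus, a mode of $K^{*}$ that is orthogonal to $b_i$ for all $i \in S$ would also be a mode of $K_0$, contrary to (B). Hence, $S$ detects the modes of $K^{*}$. By Theorem \ref{thm:escape}, $X^{*}$ is unstable and is not the limit of a nonconstant solution. By Lemma \ref{lem:conv}, every nonconstant admissible solution converges to the origin. The stability of the origin follows from Eq. \eqref{eq:dV} and $\mathcal{V} \asymp |X|^2$.
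\end{proof}

\begin{remark}
The condition on the modes cannot be omitted. In a system of two uncoupled oscillators, one can vibrate while the other rests in a prestressed state.
\end{remark}

Theorem \ref{thm:escape} also identifies the limit for the oscillator of Ref. \cite{mm} with nonlinear springs. In the rate-independent case, this oscillator is
\begin{equation}\label{eq:mm}
\begin{cases}
\dot{x} = v\\
\dot{z} = v + f_1(z) \max(v, 0) + f_2(z) \min(v, 0)\\
\dot{v} = -h_1(x) - h_2(z) - c(x, z, v)
\end{cases}
\end{equation}
Here, all functions are locally Lipschitz continuous, $z f_1(z) < 0 < z f_2(z)$ for $z \neq 0$, $h_1$ and $h_2$ are increasing homeomorphisms of $\R$ that fix $0$, and $v c \geq 0$. The main theorem of Ref. \cite{mm} states that, under these conditions, every solution converges to an equilibrium point.

\begin{corollary}
Suppose, in addition, that $h_1$ and $h_2$ have positive locally Lipschitz continuous derivatives and that $c$ is of Osgood type. Then, every nonconstant solution of Eq. \eqref{eq:mm} for which $f_1, f_2 \geq -1$ between $0$ and $z(0)$ converges to the origin.
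\end{corollary}
\begin{proof}
With $h_2(z)$ as the force variable, Eq. \eqref{eq:mm} takes the form of Eq. \eqref{eq:main}, with $U' = h_1$, $k^{+} = h_2' (1 + f_1)$, and $k^{-} = h_2' (1 + f_2)$. The largest interval around $0$ on which $f_1, f_2 \geq -1$ is positively invariant for $z$, by the first argument in the proof of Lemma \ref{lem:V}. Therefore, the limit $X^{*}$ has positive tangent stiffness. If $z^{*} \neq 0$, then the two slopes differ at $X^{*}$, contrary to Theorem \ref{thm:escape}. Thus, $z^{*} = 0$ and $x^{*} = 0$.
\end{proof}

Without an elastic part, the elements cannot shed a constant load. The following result covers statically determinate structures, such as shear buildings without hardening.

\begin{theorem}\label{thm:creep}
Suppose that (A) holds, $c = 0$, $U(x) = -P \cdot x$, and $b_1, \ldots, b_m$ form a basis of $\R^N$. Write $P = \sum_i z_i^{*} b_i$, and suppose that $z_i^{*} \in I_i \setminus \{0\}$ and $k_i^{\pm}(z_i^{*}) > 0$ for all $i$. Then, every point $(x, z^{*}, 0)$ is an equilibrium point with positive tangent stiffness, but every nonconstant admissible solution satisfies $P \cdot x(t) \rightarrow +\infty$.
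\end{theorem}
\begin{proof}
The first assertion follows from the definitions. Along an admissible solution, $\dot{v} = M^{-1} \sum_i (z_i^{*} - z_i) b_i$ is bounded, so the solution is global. Since $P \cdot x \geq -\mathcal{V}$ and $\mathcal{V}$ is nonincreasing, it suffices to show that $\mathcal{V}$ is unbounded from below.

Suppose otherwise. By Lemma \ref{lem:V}, $z$ converges to some $z^{\infty}$. If $z^{\infty} \neq z^{*}$, then $\dot{v}$ has a nonzero limit, and $|u_i| \rightarrow +\infty$ for some $i$. Lemma \ref{lem:V} gives $z_i^{\infty} = 0$. Then, $k_i \rightarrow k_i^0 > 0$ and $|\dot{z}_i| \rightarrow +\infty$, which is impossible. Thus, $z^{\infty} = z^{*}$, and all $u_i$ are integrable. Hence, $v$ is integrable and Lipschitz continuous. Therefore, $v \rightarrow 0$ and $x$ converges. At the limit $X^{*}$, the set $S(X^{*})$ contains every element, so it detects the modes of $K^{*}$. This contradicts Theorem \ref{thm:escape}.
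\end{proof}

\section{Rate of Convergence and Vanishing Viscosity}\label{sec:rate}

Under (A) and (B), any positive definite linear damping makes every admissible equilibrium point stable, by Theorem \ref{thm:stable}. This section shows that the permanent set nevertheless tends to zero with the damping. The elements are assumed to follow a common power law near zero force.

\begin{compactitem}
\item[(C)] There exists $n \geq 1$ such that, for all $i$ and all small $|s|$, $|\hat{k}_i(s)| \gtrsim |s|^n$, and the Lipschitz constants of $k_i^{\pm}$ on $[-|s|, |s|]$ are $O(|s|^{n - 1})$.
\end{compactitem}

Under (A) and (C), $d_i(s) \asymp |s|^{n + 1}$ on $I_i$. Under (A) and (B), define $\sigma \triangleq \sqrt{\mathcal{V}} \asymp |X|$. The next lemma compares the decay of $\sigma$ with that of the amplitude $\rho$.

\begin{lemma}\label{lem:step}
Suppose that (A), (B), and (C) hold. There exist $\sigma_1, \eta, C_1, C_2 > 0$ with the following property. If $c$ is dissipative and $|c| \leq \delta |v|$ with $0 \leq \delta \leq \eta$, then every nonconstant admissible solution with $\sigma(t) \leq \sigma_1$ satisfies
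\begin{align}
\log \frac{\sigma(t + 1)}{\sigma(t)} &\leq -C_1 \sigma(t)^{n - 1} \rho(t) \label{eq:step1}\\
\log \frac{\rho(t + 1)}{\rho(t)} &\geq -C_2 \left( \sigma(t)^{n - 1} \rho(t) + \delta \right) \label{eq:step2}
\end{align}
\end{lemma}
\begin{proof}
At the origin, $S(0) = \emptyset$ and $K^{*} = K_0$. By (B), Lemma \ref{lem:obs} applies with $S = \{i\}$ for each $i$. Let $\eta$ be the least of the resulting constants. Choose $\sigma_1$ so that the positively invariant set $\{ \sigma \leq \sigma_1 \}$ lies in all of the resulting balls and $k_i^{\pm} \asymp 1$ on this set.

Fix $i$. By Eq. \eqref{eq:obs}, $\max_{[t, t + 1]} |u_i| \geq \eta \rho(t)$. By Eq. \eqref{eq:basic} and Lemma \ref{lem:bump}, $|u_i| \gtrsim \rho(t)$ on a subinterval of length $\gtrsim 1$. The sign of $u_i$ is constant there. Therefore, the interval $J \triangleq z_i([t, t + 1])$ has length $\gtrsim \rho(t)$. Since $z_i(t) \in J$, Lemma \ref{lem:interval} gives
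\[
\int_t^{t + 1} d_i(z_i) |u_i| \, ds \gtrsim \int_t^{t + 1} |z_i|^{n + 1} |\dot{z}_i| \, ds \geq \int_J |s|^{n + 1} ds \gtrsim \rho(t) \left( |z_i(t)| + \rho(t) \right)^{n + 1}
\]
The identity $K x = F - \sum_i z_i b_i$ shows that $\sigma \lesssim |z| + \rho$. Summing over $i$ and using Eq. \eqref{eq:dV},
\[
\sigma(t)^2 - \sigma(t + 1)^2 \gtrsim \rho(t) \sigma(t)^{n + 1}
\]
This implies Eq. \eqref{eq:step1}.

Since $\nabla^2 U$ is constant, (C) allows $L \lesssim \sigma^{n - 1}$ in Lemma \ref{lem:energy}. Thus, $|d \log \rho/dt| \lesssim \sigma^{n - 1} \rho + \delta$. On $[t, t + 1]$, $\sigma \leq \sigma(t)$ and $\rho \asymp \rho(t)$. Integration gives Eq. \eqref{eq:step2}.
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose that (A), (B), and (C) hold and that $c = \varepsilon D v$, where $D$ is symmetric and positive semidefinite. Let $X_{\varepsilon}$ be the solution that starts at a fixed admissible state $X(0)$ that is not an equilibrium point. Then, there exist $\kappa > 0$, independent of $X(0)$ and $D$, and $C > 0$ such that
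\begin{equation}\label{eq:rate}
|X_{\varepsilon}(t)| \leq C \left( 1 + \min(t, 1/\varepsilon) \right)^{-\kappa}
\end{equation}
for all $t \geq 0$ and $\varepsilon \in [0, 1]$. In particular, $|\lim_{t \rightarrow +\infty} X_{\varepsilon}(t)| \leq C \varepsilon^{\kappa}$. For $\varepsilon = 0$,
\begin{equation}\label{eq:twosided}
C^{-1} (1 + t)^{-1/n} \leq |X_{\varepsilon}(t)| \leq C (1 + t)^{-\kappa}
\end{equation}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:main}, obtain $t_0$ such that $\sigma(t_0) < \sigma_1$ for $\varepsilon = 0$. By continuous dependence on $\varepsilon$, obtain $\varepsilon_0 > 0$ with $\varepsilon_0 |D| \leq \eta$ such that, for all $\varepsilon \in [0, \varepsilon_0]$, $\sigma(t_0) < \sigma_1$ and $\rho(t_0)$ is bounded away from zero. Since $\sigma$ is nonincreasing, Eq. \eqref{eq:rate} holds for $t \leq t_0$ and for $\varepsilon \geq \varepsilon_0$ if $C$ is large.

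Suppose that $\varepsilon \leq \varepsilon_0$. Define $t_j \triangleq t_0 + j$ and $\lambda \triangleq C_2/C_1$. By Lemma \ref{lem:step}, the sequence
\[
\log \rho(t_j) - \lambda \log \sigma(t_j) + C_2 |D| \varepsilon j
\]
is nondecreasing. Therefore, $\rho(t_j) \geq C_3 \sigma(t_j)^{\lambda}$ for $j \leq 1/\varepsilon$, where $C_3 > 0$ does not depend on $j$ or $\varepsilon$. Define $\nu \triangleq n - 1 + \lambda$. For these $j$, Eq. \eqref{eq:step1} gives
\[
\sigma(t_{j + 1})^{-\nu} \geq \sigma(t_j)^{-\nu} \exp \left( \nu C_1 C_3 \sigma(t_j)^{\nu} \right) \geq \sigma(t_j)^{-\nu} + \nu C_1 C_3
\]
Summation and the monotonicity of $\sigma$ prove Eq. \eqref{eq:rate} with $\kappa \triangleq 1/\nu$. The limit of $X_{\varepsilon}$ exists by Lemma \ref{lem:conv}.

For $\varepsilon = 0$, Eq. \eqref{eq:dV} gives $-\dot{\mathcal{V}} \lesssim \sigma^{n + 2}$. Thus, $d\sigma^{-n}/dt \lesssim 1$, which proves the lower bound in Eq. \eqref{eq:twosided}.
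\end{proof}

\section{The Bouc-Wen and Dahl Oscillators}\label{sec:bw}

A Bouc-Wen element has the slopes
\begin{equation}
k^{\pm}(z) = k^0 \left( 1 \mp \beta |z|^{n - 1} z - \gamma |z|^n \right)
\end{equation}
Suppose that $k^0 > 0$, $n \geq 1$, $\beta > 0$, and $\beta + \gamma > 0$. Then, (A) and (C) hold with $z^{\pm} = \pm (\beta + \gamma)^{-1/n}$. This range contains the whole of class I of Ref. \cite{imr}, that is, $-\beta < \gamma \leq \beta$. The choice $n = 1$, $\gamma = 0$ gives the Dahl element. Thus, Theorem \ref{thm:main} applies to every structure with such elements that satisfies (B), and Theorem \ref{thm:rate} applies if the elements share the exponent $n$.

After a rescaling of $z$ and $t$, the 1-DOF Bouc-Wen oscillator is
\begin{equation}\label{eq:bw}
\begin{cases}
\dot{x} = v\\
\dot{z} = v - \beta |z|^{n - 1} z |v| - \gamma |z|^n v\\
\dot{v} = -\alpha x - (1 - \alpha) z - \varepsilon v
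\end{cases}
\end{equation}
The force in the element is $(1 - \alpha) z$, and $\alpha \in (0, 1)$ is the ratio of the post-yield stiffness to the initial stiffness. Define
\begin{equation}
p \triangleq \frac{n (1 - \alpha)}{3 \alpha}
\end{equation}
Note that $p > 1$ if and only if $\alpha < n/(n + 3)$.

For this system, $F = \alpha x + (1 - \alpha) z$ and $\dot{F} = H v$, where $H \triangleq \alpha + (1 - \alpha) k$ and $k$ is the current slope in $\dot{z} = k v$. Along a nonconstant admissible solution, $H \geq \alpha$. The zeros of $v$ are isolated, because $\dot{v} = -F \neq 0$ at each of them. Define the locally Lipschitz continuous functions $a > 0$ and $\theta$ by
\begin{equation}\label{eq:polar}
-F = a \cos \theta \qquad\qquad \sqrt{H} v = a \sin \theta
\end{equation}
Differentiation at the times with $v \neq 0$ gives
\begin{equation}\label{eq:atheta}
\dot{a} = g a \sin^2 \theta \qquad \dot{\theta} = \sqrt{H} + g \sin \theta \cos \theta \qquad g \triangleq \frac{\dot{H}}{2 H} - \varepsilon
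\end{equation}
Define also $r \triangleq z - F = \alpha (z - x)$. For $z > 0$,
\begin{equation}\label{eq:gr}
g = -\frac{n (1 - \alpha) k}{2 H} z^{n - 1} (\beta |v| + \gamma v) - \varepsilon \qquad\qquad \dot{r} = -\alpha z^n (\beta |v| + \gamma v)
\end{equation}

\begin{lemma}\label{lem:turn}
Suppose that, at some time, $r > 0$ and $e \triangleq r^n + a/r + \varepsilon$ is sufficiently small. Then, $\theta$ increases by $2 \pi$ in a time $2 \pi (1 + O(e))$. During this turn, $r$ and $a$ change by factors $1 + O(e)$. With $w \triangleq r^{n - 1} a$, their values $r'$ and $a'$ at the end of the turn satisfy
\begin{equation}\label{eq:turn}
\log \frac{r'}{r} = -4 \alpha \beta w (1 + O(e)) \qquad\qquad \log \frac{a'}{a} = -(4 \alpha \beta p w + \pi \varepsilon)(1 + O(e))
\end{equation}
\end{lemma}
\begin{proof}
Note that $w \leq r^n$. Consider the period in which $r(t)$ and $a(t)$ remain within a factor of two of their initial values. In this period, $z = r(t) (1 + O(e)) > 0$, and $k$, $H$, and $\dot{\theta}$ are $1 + O(e)$. By Eqs. \eqref{eq:atheta} and \eqref{eq:gr}, the logarithmic derivatives of $r(t)$ and $a(t)$ are $O(w + \varepsilon) = O(e)$. Thus, for small $e$, the period contains a full turn, and the first two assertions hold. During this turn,
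\begin{align*}
\frac{d \log r}{d\theta} &= -\alpha w \left( \beta |\sin \theta| + \gamma \sin \theta + O(e) \right)\\
\frac{d \log a}{d\theta} &= -\frac{n (1 - \alpha)}{2} w \left( \beta |\sin \theta|^3 + \gamma \sin^3 \theta + O(e) \right) - \varepsilon \left( \sin^2 \theta + O(e) \right)
\end{align*}
Over a period, the terms with $\gamma$ integrate to zero, while $|\sin \theta|$, $|\sin \theta|^3$, and $\sin^2 \theta$ integrate to $4$, $8/3$, and $\pi$. Since $\frac{4}{3} n (1 - \alpha) = 4 \alpha p$, Eq. \eqref{eq:turn} follows.
\end{proof}

\begin{theorem}\label{thm:bw}
Suppose that $n \geq 1$, $\beta > 0$, $\beta + \gamma > 0$, and $0 < \alpha < n/(n + 3)$. Then, every admissible equilibrium point $X^{*} \neq 0$ of Eq. \eqref{eq:bw} has a neighborhood with the following property. For each admissible initial state in this neighborhood that is not an equilibrium point, there exist $t_0, \varepsilon_0 > 0$ such that
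\begin{equation}\label{eq:exact}
|x_{\varepsilon}(t)| \asymp \left( 1 + \min(t, 1/\varepsilon) \right)^{-1/(n + p - 1)}
\end{equation}
uniformly for $t \geq t_0$ and $\varepsilon \in [0, \varepsilon_0]$. Thus, the undamped displacement is of exact order $t^{-1/(n + p - 1)}$, and the permanent set is of exact order $\varepsilon^{1/(n + p - 1)}$.
\end{theorem}
\begin{proof}
Define $\mathcal{Q} \triangleq \{ (r, a) : 0 < r < \eta \wedge 0 < a < \eta r \}$. Since $p > 1$, Lemma \ref{lem:turn} provides $\eta \in (0, 1)$ and $\delta > 0$ such that, for $(r, a) \in \mathcal{Q}$ and $\varepsilon \leq \eta$,
\begin{equation}\label{eq:cone}
r' \leq r \exp(-\delta w) \qquad a'/r' \leq (a/r) \exp(-\delta w) \qquad a' \leq a \exp(-\varepsilon)
\end{equation}
In particular, $(r', a') \in \mathcal{Q}$. Since $x = F - (1 - \alpha) r/\alpha$ and $|F| \leq a$, $\eta$ can also be chosen so that $|x| \asymp r$ throughout each such turn.

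It will first be shown that the solution enters $\mathcal{Q}$. By the symmetry $X \mapsto -X$, assume that $z^{*} > 0$. Fix $\zeta \in (0, \min(z^{*}, \eta/2))$, and consider a nonconstant admissible solution with $\varepsilon = 0$ that starts near $X^{*}$. By Theorem \ref{thm:main}, there is a first time $t_0$ with $z(t_0) = \zeta$. Since $z \geq \zeta$ on $[0, t_0]$, Eq. \eqref{eq:dV} bounds $\int_0^{t_0} |v| \, dt$ uniformly over these solutions. Since $|g| \lesssim |v|$, Eq. \eqref{eq:atheta} gives $a(t_0) \lesssim a(0)$. Thus, $a(t_0) < \eta \zeta/2$ if the neighborhood is small. Then, $\zeta/2 < r(t_0) < 3 \zeta/2$ and $(r(t_0), a(t_0)) \in \mathcal{Q}$. Fix the initial state. By continuous dependence, obtain $\varepsilon_0 \in (0, \eta]$ such that $(r(t_0), a(t_0))$ lies in one compact subset of $\mathcal{Q}$ for all $\varepsilon \in [0, \varepsilon_0]$.

Let $r_j$, $a_j$, and $w_j$ be the values after $j$ further turns, and define $s_j \triangleq a_j/r_j$. Since $w_j \leq 1$, Eq. \eqref{eq:cone} gives
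\[
w_j r_j^n \lesssim r_j^n - r_{j + 1}^n \qquad\qquad w_j s_j \lesssim s_j - s_{j + 1}
\]
Thus, $\sum_j w_j (r_j^n + s_j) \lesssim 1$. By Eq. \eqref{eq:turn},
\[
\left| \log \frac{a_{j + 1}}{r_{j + 1}^p} - \log \frac{a_j}{r_j^p} \right| \lesssim w_j (r_j^n + s_j) + \varepsilon
\]
Therefore, $a_j \asymp r_j^p$ for $j \leq 1/\varepsilon$. Define $\nu \triangleq n + p - 1$. For these $j$, $w_j \asymp r_j^{\nu}$, and Eq. \eqref{eq:turn} gives $r_{j + 1}^{-\nu} - r_j^{-\nu} \asymp 1$. Hence,
\[
r_j \asymp (1 + j)^{-1/\nu} \qquad (j \leq 1/\varepsilon)
\]

Suppose that $\varepsilon > 0$, and define $J \triangleq \lfloor 1/\varepsilon \rfloor$. Then, $w_J \asymp \varepsilon$. By Eq. \eqref{eq:cone}, $w_j \leq w_J \exp(-\varepsilon (j - J))$ for $j \geq J$. Thus, $\sum_{j \geq J} w_j \lesssim 1$, and Eq. \eqref{eq:turn} gives $r_j \asymp r_J$ for all $j \geq J$. Each turn takes a time $\asymp 1$, so Eq. \eqref{eq:exact} follows.
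\end{proof}

\begin{remark}
The exponent depends on the stiffness ratio and tends to zero with it. For $\alpha = 0.05$, it equals $3/19$ if $n = 1$ and $3/41$ if $n = 2$. On a finite time interval, such a slow decay is difficult to distinguish from a permanent set.
\end{remark}

The same coordinates give the rate of the creep in Theorem \ref{thm:creep} for a mass with Dahl friction under a constant load below the sliding force.

\begin{proposition}
Suppose that $0 < P < 1$. Then, every nonconstant solution of
\[
\dot{x} = v \qquad \dot{z} = v - z |v| \qquad \dot{v} = P - z
\]
with $(z(0), v(0))$ sufficiently close to $(P, 0)$ satisfies $x(t) = 3 P \log t + O(1)$ as $t \rightarrow +\infty$.
\end{proposition}
\begin{proof}
Equations \eqref{eq:polar} and \eqref{eq:atheta} hold with $F = z - P$, $H = 1 - z \sgn v$, $\varepsilon = 0$, and $g = -|v|/2$. Thus, $a$ is nonincreasing, and $|z - P| \leq a$ remains small. With the upper sign for $v > 0$ and the lower sign for $v < 0$,
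\[
\frac{dx}{d\theta} = \frac{a \sin \theta}{1 \mp P} + O(a^2) \qquad\qquad \frac{d \log a}{d\theta} = -\frac{a |\sin \theta|^3}{2 (1 \mp P)} + O(a^2)
\]
Let $x_j$ and $a_j$ be the values after $j$ turns. Integration gives
\[
x_{j + 1} - x_j = \frac{4 P a_j}{1 - P^2} + O(a_j^2) \qquad\qquad \log \frac{a_{j + 1}}{a_j} = -\frac{4 a_j}{3 (1 - P^2)} + O(a_j^2)
\]
The second relation implies $1/a_{j + 1} - 1/a_j \asymp 1$, so $a_j \asymp 1/(1 + j)$. The increments of $x_j + 3 P \log a_j$ are $O(a_j^2)$, so this sequence converges. Each turn takes a time $\asymp 1$, which proves the claim.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

For the oscillators that satisfy (A) and (B), hysteresis alone does not preserve a permanent set. Without damping, or with dissipative damping of Osgood type, every admissible free vibration lasts long enough to remove all internal forces. Under (C), the permanent set obtained with a small linear damping is bounded by a power of the damping coefficient. Residual deformations computed from such models therefore depend in an essential way on the viscous term.

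Several questions remain open. The stability of a prestressed equilibrium point is not determined here when some mode deforms none of the prestressed elements. The exact exponent is not determined for $N > 1$ or outside of the range of Theorem \ref{thm:bw}. The rate-dependent elements that are allowed in Ref. \cite{mm} are not covered. Multiaxial elements are also not covered, since their incremental law need not be a gradient, so that Eq. \eqref{eq:ham} can fail.

\appendices

\section{Notation, Conventions, Foundations}\label{sec:app}

The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and a dot between vectors denotes the inner product. For nonnegative quantities, $f \lesssim g$ and $g \gtrsim f$ mean that $f \leq C g$ for a constant $C > 0$, and $f \asymp g$ means that $f \lesssim g \lesssim f$. The constants never depend on time, on the index $j$, or on $\varepsilon$. They may depend on the initial state in Theorems \ref{thm:rate} and \ref{thm:bw} and in the last proposition of Section \ref{sec:bw}. By convention, $1/\varepsilon = +\infty$ for $\varepsilon = 0$. A function of the state, evaluated along a solution, is written as a function of time. Differential inequalities hold almost everywhere.

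The following standard facts about locally Lipschitz continuous systems are used (e.g., see Ref. \cite{khalil}). Solutions are unique and depend continuously on parameters over compact time intervals. A solution that is bounded in forward time exists on $\R_{\geq 0}$. It approaches its positive limit set, which is nonempty, compact, and invariant. A continuous function that is nonincreasing along the solution is constant on this set.

\begin{lemma}\label{lem:linear}
Suppose that $A$ is symmetric and positive definite and that $S$ detects the modes of $A$. If $M \ddot{w} + A w = 0$ and $b_i \cdot w = 0$ for all $i \in S$ on a non-degenerate interval, then $w = 0$.
\end{lemma}
\begin{proof}
Write $w(t) = \sum_{\omega} (\varphi_{\omega} \cos \omega t + \psi_{\omega} \sin \omega t)$, where the frequencies $\omega > 0$ are distinct and $\varphi_{\omega}, \psi_{\omega} \in \ker(A - \omega^2 M)$. The trigonometric functions are linearly independent on the interval. Thus, $\varphi_{\omega}$ and $\psi_{\omega}$ are orthogonal to $b_i$ for all $i \in S$, so they vanish.
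\end{proof}

\begin{lemma}\label{lem:bump}
Suppose that a vector-valued function $f$ on an interval of length one has a Lipschitz constant $L > 0$ and that $\max |f| \geq h > 0$. Then, $|f| \geq h/2$ on a subinterval of length $\min(1/2, h/(2 L))$.
\end{lemma}
\begin{proof}
Take a subinterval of this length with an endpoint at a maximizer of $|f|$.
\end{proof}

\begin{lemma}\label{lem:interval}
Suppose that $n \geq 1$, $J \subseteq \R$ is a compact interval of length $\ell$, and $A \triangleq \max_{s \in J} |s|$. Then, $A \geq \ell/2$ and $\int_J |s|^{n + 1} ds \geq (\ell/4) (A/2)^{n + 1}$.
\end{lemma}
\begin{proof}
The first inequality follows from $J \subseteq [-A, A]$. On the quarter of $J$ that is adjacent to an endpoint of modulus $A$, $|s| \geq A - \ell/4 \geq A/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{visintin} A. Visintin, \emph{Differential Models of Hysteresis}. Berlin: Springer, 1994.

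\bibitem{survey} F. Ikhouane, ``A survey of the hysteretic Duhem model,'' \emph{Arch. Comput. Methods Eng.}, vol. 25, pp. 965--1002, 2018.

\bibitem{dahl} P. R. Dahl, ``Solid friction damping of mechanical vibrations,'' \emph{AIAA J.}, vol. 14, no. 12, pp. 1675--1682, 1976.

\bibitem{bouc} R. Bouc, ``Mod\`ele math\'ematique d'hyst\'er\'esis,'' \emph{Acustica}, vol. 24, pp. 16--25, 1971.

\bibitem{wen} Y.-K. Wen, ``Method for random vibration of hysteretic systems,'' \emph{J. Eng. Mech. Div.}, vol. 102, no. 2, pp. 249--263, 1976.

\bibitem{imr} F. Ikhouane, V. Ma\~nosa, and J. Rodellar, ``Dynamic properties of the hysteretic Bouc-Wen model,'' \emph{Syst. Control Lett.}, vol. 56, no. 3, pp. 197--205, 2007.

\bibitem{mm} M. Milehins and D. B. Marghitu, ``Asymptotic behavior of an unforced Duhem-type hysteretic oscillator,'' arXiv:2601.01951, 2026.

\bibitem{joa} B. Jayawardhana, R. Ouyang, and V. Andrieu, ``Stability of systems with the Duhem hysteresis operator: The dissipativity approach,'' \emph{Automatica}, vol. 48, no. 10, pp. 2657--2662, 2012.

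\bibitem{oj} R. Ouyang and B. Jayawardhana, ``Stability analysis and controller design for a linear system with Duhem hysteresis nonlinearity,'' arXiv:1206.3065, 2012.

\bibitem{ruderman} M. Ruderman, ``Energy dissipation and hysteresis cycles in pre-sliding transients of kinetic friction,'' arXiv:2212.05799, 2022.

\bibitem{sandler} I. S. Sandler, ``On the uniqueness and stability of endochronic theories of material behavior,'' \emph{J. Appl. Mech.}, vol. 45, no. 2, pp. 263--266, 1978.

\bibitem{thyagarajan} R. S. Thyagarajan, ``Modeling and analysis of hysteretic structural behavior,'' California Institute of Technology, Rep. EERL 89-03, 1989.

\bibitem{wong} C. W. Wong, Y. Q. Ni, and J. M. Ko, ``Steady-state oscillation of hysteretic differential model. II: Performance analysis,'' \emph{J. Eng. Mech.}, vol. 120, no. 11, pp. 2299--2325, 1994.

\bibitem{dupont} P. Dupont, V. Hayward, B. Armstrong, and F. Altpeter, ``Single state elastoplastic friction models,'' \emph{IEEE Trans. Autom. Control}, vol. 47, no. 5, pp. 787--792, 2002.

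\bibitem{krejci88} P. Krej\v{c}\'{\i}, ``On Ishlinskij's model for non-perfectly elastic bodies,'' \emph{Aplikace Matematiky}, vol. 33, no. 2, pp. 133--144, 1988.

\bibitem{krejci96} P. Krej\v{c}\'{\i}, \emph{Hysteresis, Convexity and Dissipation in Hyperbolic Equations}. Tokyo: Gakk\=otosho, 1996.

\bibitem{hill} R. Hill, ``A general theory of uniqueness and stability in elastic-plastic solids,'' \emph{J. Mech. Phys. Solids}, vol. 6, no. 3, pp. 236--249, 1958.

\bibitem{bb} S. P. Bhat and D. S. Bernstein, ``Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria,'' \emph{Math. Control Signals Syst.}, vol. 22, pp. 155--184, 2010.

\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Upper Saddle River, NJ: Prentice Hall, 2002.

\end{thebibliography}

\end{document}
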